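# Generic Inconsistency of the k Nearest Neighbors Estimator of the M-Regression for Ergodic Data with Martingale Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kernel regression for ergodic functional time series rests on the martingale property of the errors. We show that this property does not suffice for the k Nearest Neighbors (kNN) method. Fix a complete separable metric space, a covariate law without distance ties, a continuous regression function and a sequence $k_n=o(n)$. Let the errors be i.i.d., each independent of the present and past covariates. For a causal stationary design that is generic in the sense of Baire, every point of the support of the error law is a limit point of the kNN estimation error. This holds at almost every point and for the one-step forecast, simultaneously for all $k\le k_n$ and all convex losses with a unique minimum at zero. In the opposite direction, for bounded scores satisfying a conditional identification condition, a Lipschitz kernel that is positive at the kNN radius gives an error bound uniform in $k$ and in the scale, without mixing assumptions. For uniform covariates on a cube, Gaussian errors and strictly increasing bounded odd scores, we determine exactly which monotone piecewise Lipschitz kernels and which numbers of neighbors give consistency for all causal stationary designs.

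**Keywords:** Functional data analysis, robust regression, kNN method, ergodic data, martingale differences, uniform consistency in the number of neighbors.

## 1 Introduction

Consider observations $(X_t,Y_t)$, $t=1,\dots,n$, with values in $\mathcal F\times\mathbb R$ and $Y_t=r(X_t)+\epsilon_t$. The space $\mathcal F$ carries a semi-metric $d$. We identify points at distance zero and assume that the resulting metric space is complete and separable. Let $h_k=h_k(x)$ be the $k$-th smallest of the distances $d(x,X_t)$. The kNN M-estimator of $r(x)$ is any

$$\hat\theta_{x,k}\in\operatorname*{argmin}_{\theta\in\mathbb R}\ \sum_{t=1}^n K\!\left(\frac{d(x,X_t)}{h_k}\right)\rho\!\left(\frac{Y_t-\theta}{\hat s}\right).\tag{1}$$

Here $K\ge0$ is a kernel, $\hat s>0$ is a scale statistic, and $\rho$ is convex with a unique minimum at $0$. Local means, quantiles and Huber estimators are all of this form. If $h_k=0$ or all weights vanish, the estimator is undefined, and this counts against consistency.

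For independent functional data, the kNN mean was studied by Burba et al. [Burba, Ferraty and Vieu (2009)]. Consistency uniformly in the number of neighbors (UINN), which justifies a data-driven $k$, is due to Kara-Zaïtri et al. [Kara-Zaïtri, Laksaci, Rachdi et al. (2017)]. Bachir et al. [Bachir, Almanjahie and Attouch (2020)] treated M-regression, and left open the case of an unknown scale with dependent or ergodic data.

With a deterministic bandwidth, that case is handled by martingale arguments, together with conditions on conditional small ball probabilities [Laïb and Louani (2010); Gheriballah, Laksaci and Sekkal (2013); Attouch, Kaid and Louhab (2019)]. Delattre et al. [Delattre and Gaïffas (2011)] select a bandwidth from a geometric grid under martingale errors and no mixing. Nearest neighbor methods tolerate arbitrary covariate sequences when each response, given its own covariate, is independent of the other covariates [Kulkarni and Posner (1995)]. That assumption forbids past errors to influence future covariates, as they normally do in a time series.

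The known negative results have other causes. Partitioning estimates with deterministic cells can fail for ergodic data [Györfi, Morvai and Yakowitz (1998)]. The counterexamples of [Nobel (1999); Hanneke (2021); Pestov (2025)] rely on discontinuous regression functions. Neither obstacle arises for the kNN method with continuous $r$, since its window always holds $k$ points and shrinks by the ergodic theorem. One would therefore expect martingale errors to be enough.

We show that they are not, even for $r=0$ and i.i.d. Gaussian errors.

* The usual estimator, whose kernel vanishes beyond the kNN radius, fails for a generic causal ergodic design. This happens for every covariate law without distance ties (Theorem 1).
* At a given point, it can fail under mixing of any polynomial rate if $k$ is small enough. Moreover, no rule based only on the responses ranked by distance is consistent for all ergodic models with martingale errors (Theorem 2).
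* For bounded scores under an identification condition, a Lipschitz kernel with $K(1)>0$ gives a UINN bound with unknown scale and no mixing (Theorem 3).
* In the Gaussian model on a cube, for the kernels and scores specified in Theorem 4, consistency for all designs holds exactly when $K$ is continuous and positive at $1$ and $k_n/\log\log n\to\infty$.

Two of our tools are borrowed. The bisection in Lemma 2 is the classical reason why thresholds cannot be learned online [Littlestone (1988)] and obey no uniform martingale law of large numbers [Rakhlin, Sridharan and Tewari (2015)]. Category arguments in ergodic theory go back at least to [Halmos (1944)]. The new step is to run the bisection inside a stationary process with a prescribed marginal law, in an arbitrary metric space, so that it misleads the estimator at almost all points at once.

Section 2 contains the conditions, the results and their proofs. Section 3 concludes.

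## 2 Main results

Let $\mu$ be a Borel probability on $\mathcal F$. For closed balls $B(x,h)$, put

$$\phi_x(h)=\mu(B(x,h)),\qquad \omega_x(h)=\sup_{x'\in B(x,h)}|r(x')-r(x)|.$$

Take independent variables $\epsilon_t$ and $\xi_t^j$, for $t\in\mathbb Z$ and $j\ge1$. The $\epsilon_t$ have a common law, and the $\xi_t^j$ are uniform on $[0,1]$. Set

$$\mathcal G_t=\sigma(\epsilon_s,\ s<t;\ \ \xi_s^j,\ s\le t,\ j\ge1).$$

A *design* is a $\mathcal G_0$-measurable variable $X_0$ with law $\mu$, together with its time shifts $X_t$. For every design, $(X_t,Y_t)$ is stationary and ergodic, being a factor of an i.i.d. sequence. Also, $\epsilon_t$ is independent of $X_t$ and of all earlier observations.

The designs form a complete metric space under $\Delta(X,X')=\mathbb E\min\{1,d(X_0,X_0')\}$. A property is *generic* if it holds on a countable intersection of dense open sets. Such an intersection is dense, by Baire's theorem.

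Each result uses only the conditions that it names.

**(A1)** For $\mu$-almost every $x$, the function $\phi_x$ is continuous and $\phi_x(0)=0$.

**(A2)** $K$ is nonincreasing, $K(0)=1$, and $K=0$ on $[R,\infty)$ for some $R>1$. It is Lipschitz on $[0,1]$ and on $(1,\infty)$.

**(A3)** The score $\psi$, a subgradient of $\rho$, satisfies $|\psi|\le1$. For some $0<s_0\le s_1$ and $C_\psi<\infty$,
$$|\psi(y/s)-\psi(y/s')|\le C_\psi|s-s'|\qquad(y\in\mathbb R,\ \ s,s'\in[s_0,s_1]).$$

**(A4)** For some filtration $(\mathcal H_t)$, $X_t$ is $\mathcal H_t$-measurable and $Y_t$ is $\mathcal H_{t+1}$-measurable. There are $\kappa,u_0>0$ such that, for all $t$, $0<u\le u_0$ and $s\in[s_0,s_1]$,
$$\mathbb E[\psi((\epsilon_t-u)/s)\mid\mathcal H_t]\le-\kappa u,\qquad \mathbb E[\psi((\epsilon_t+u)/s)\mid\mathcal H_t]\ge\kappa u.$$

Condition (A1) is the usual absence of distance ties. It holds for every density on Euclidean space, and for every Gaussian law on a separable Hilbert space other than a point mass. Brownian curves in $L^2$ are an example. Condition (A3) covers the Huber and quantile scores. Condition (A4) identifies $r$ conditionally on the past, and does not require i.i.d. errors.

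Fix integers $1\le k_n\le n$ with $k_n/n\to0$. For $A\subset\mathbb R$, let $E_n(x,A)$ be the following event:

> none of $X_1,\dots,X_n$ equals $x$, and for every $t\le n$ with $\epsilon_t\notin A$, at least $k_n$ of these points are strictly closer to $x$ than $X_t$ is.

On this event, all observations in $B(x,h_{k_n})$ have their errors in $A$. Let $X^\circ\sim\mu$ be independent of everything else.

**Theorem 1:** *Assume (A1), and let the error law be arbitrary. For a generic design, every open set $A$ with $\mathbb P(\epsilon_0\in A)>0$ satisfies*

$$\limsup_n\mathbb P\big(E_n(X^\circ,A)\big)=\limsup_n\mathbb P\big(E_n(X_{n+1},A)\big)=1.\tag{2}$$

*For such a design, let $r$ be continuous and let $K$ vanish on $(1,\infty)$. Then almost surely, for $\mu$-almost every $x$ and every $v$ in the support of the error law, there is a subsequence of sample sizes along which*

$$\sup_{k\le k_n}\big|\hat\theta_{x,k}-r(x)-v\big|\longrightarrow0.\tag{3}$$

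*The subsequence does not depend on $\rho$ or $\hat s$. The same conclusion holds with $x$ replaced by $X_{n+1}$.*

The supremum runs over those $k$ for which (1) is defined. If $K>0$ on $[0,1]$, these are all $k\le k_n$ along the subsequence. With Gaussian errors, every real number is then a limit point of the estimator, however $k\le k_n$, the loss and the scale are chosen from the data.

The theorem follows from three lemmas, which are proved after it. Call a design *finite* if it uses only finitely many of the sequences $\xi^1,\xi^2,\dots$. When we modify a finite design, all new randomness comes from the unused sequences. Call an event *open* if, for fixed $X^\circ$ and fixed errors, it is an open condition on $(X_1,\dots,X_{n+1})$. Both events in (2) are open.

**Lemma 1:** *Let $V_n$ be open events and $c>0$. Suppose that for every finite design $X$, every $\eta\in(0,1)$ and every $N$, there are $n\ge N$ and a design $X'$ with $\Delta(X,X')\le3\eta$ under which $\mathbb P(V_n)>c-2\eta$. Then $\limsup_n\mathbb P(V_n)\ge c$ for a generic design.*

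**Lemma 2:** *Given a set $A$ and numbers $e_1,\dots,e_T$, let $b_i=1$ if $e_i\in A$ and $b_i=-1$ otherwise. Define the search*

$$S(j)=2^{T-1}+\sum_{i<j}b_i2^{T-1-i},\qquad1\le j\le T.$$

*The $S(j)$ are distinct integers in $[1,2^T)$, and $S(j)$ depends only on $e_1,\dots,e_{j-1}$. Moreover, $S(i)<S(j)$ whenever $e_i\in A$ and $e_j\notin A$.*

The third lemma builds, in any metric space, a ladder of points on which this search can be run.

**Lemma 3:** *Assume (A1). Fix a finite partition of $\mathcal F$ into cells $C$ of positive mass, an integer $L$ and $\gamma>0$. There are numbers $\delta_1>\dots>\delta_{L+1}>0$ and an array of random points $Z_C,Z_{C,1},\dots,Z_{C,L}$, independent of $X^\circ$ and each with law $\mu(\cdot\mid C)$, having the following properties. Write $Z_{C,0}=X^\circ$ and*

$$g^C_{i,j}=d(Z_{C,i},Z_{C,j})-d(Z_{C,i},Z_C),\qquad 1\le j\le L,\quad 0\le i\le j.$$

*(i) For $j\ge1$, the set $\{Z_C,Z_{C,j},\dots,Z_{C,L}\}$ has diameter at most $\delta_j$.*

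*(ii) With probability at least $1-\gamma$, we have $d(Z_C,Z_{C'})>3\delta_1$ for all $C\ne C'$, and $|g^C_{i,j}|>2\delta_{j+1}$ for all $C,i,j$.*

*(iii) For all $C$, all $i$ and every nonempty $I\subset\{i+1,\dots,L\}$,*
$$\mathbb P\big(\#\{j\in I:g^C_{i,j}<0\}<|I|/4\big)\le4/|I|+8\gamma.$$

**Proof of Theorem 1**

It suffices to treat one open interval $A$ with rational endpoints and positive probability, since there are countably many. We verify the hypothesis of Lemma 1 with $c=1$.

Fix a finite design $X$ and $\eta$. Up to a null set, partition $\mathcal F$ into finitely many cells of positive mass. They can be chosen with diameter at most $\eta$, except possibly for one cell of mass at most $\eta$. Let $C_t$ be the cell of $X_t$. Any design with $X'_t\in C_t$ satisfies $\Delta(X,X')\le2\eta$.

*A stationary search.* Put $T=n^3$, and mark each time independently with probability $n^{-2}$. Let $\tau_t$ be the last mark at or before $t$, and call $a_t=t-\tau_t+1$ the age of $t$. Run the search of Lemma 2 on $\epsilon_{\tau_t},\epsilon_{\tau_t+1},\dots$, and set

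$$S_t=S(a_t)\ \text{ if }a_t\le T,\qquad S_t=1\ \text{ otherwise}.\tag{4}$$

This variable is $\mathcal G_t$-measurable. With probability tending to one, the times $1,\dots,n+1$ share the same last mark and have ages at most $T$. We work on that event.

Attach to each time an independent copy of the array of Lemma 3, with $L=T+2^T$ and $\gamma=1/n$. For an index $J_t$ specified below, put $X_t'=Z_{C_t,J_t}$, taken from the copy attached to $\tau_t$. The whole sequence $(\tau_t,C_t,J_t,\epsilon_t)$ will be independent of the arrays. Hence $X'_t$ has law $\sum_C\mu(C)\mu(\cdot\mid C)=\mu$, and $X'$ is a design. For the same reason, Lemma 3 may be applied conditionally on this sequence.

*Estimation at $X^\circ$.* Take $J_t=T+S_t$, and let

$$I_C=\{J_t:\ t\le n,\ C_t=C,\ \epsilon_t\in A\}.$$

The process $(C_t,\epsilon_t)$ does not depend on $n$. By the ergodic theorem, $|I_C|/n\to\mu(C)\mathbb P(\epsilon_0\in A)>0$ in probability. So, with probability tending to one, (ii) holds and every $I_C$ contains at least $k_n$ indices $j$ with $g^C_{0,j}<0$.

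Let $t\le n$ have $C_t=C$ and $\epsilon_t\notin A$. Lemma 2 gives $j<J_t$ for each of these indices. By (i) and (ii),

$$d(X^\circ,Z_{C,j})<d(X^\circ,Z_C)-2\delta_{j+1}<d(X^\circ,X'_t).\tag{5}$$

Thus $\mathbb P(E_n(X^\circ,A))\to1$ for the modified designs.

*Forecasting.* Declare each time *active* independently with probability $\eta$. Take $J_t=T+S_t$ at active times and $J_t=\min(a_t,T)$ at the other times. Define $I_C$ using only active times. Its size is again of order $n$.

With probability $1-\eta$, the time $n+1$ is inactive. Then $X'_{n+1}=Z_{C,i}$, where $C=C_{n+1}$ and $i=a_{n+1}\le T$. Outside an event of vanishing probability, (ii) holds and at least $k_n$ indices $j\in I_C$ satisfy $g^C_{i,j}<0$. The corresponding points lie within $\delta_i$ of $X'_{n+1}$. They are strictly closer to it than any $X'_t$ with $t\le n$ and $\epsilon_t\notin A$:

* If $C_t=C$ and $t$ is active, this is (5) with $Z_{C,i}$ in place of $X^\circ$.
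* If $C_t=C$ and $t$ is inactive, then $l=J_t<i$. Since $d(Z_{C,l},Z_C)=|g^C_{l,l}|$, we get $d(X'_t,X'_{n+1})>2\delta_{l+1}-\delta_i\ge\delta_i$.
* If $C_t\ne C$, then $d(X'_t,X'_{n+1})>3\delta_1-2\delta_1\ge\delta_i$.

The last two bounds hold whatever the error is. Active points of $C$ are at distance more than $\delta_{i+1}$ from $X'_{n+1}$, because $d(Z_{C,i},Z_C)>2\delta_{i+1}$. So no sample point equals $X'_{n+1}$, and $\mathbb P(E_n(X'_{n+1},A))\ge1-\eta-o(1)$. Lemma 1 now gives (2).

*Proof of (3).* For $\delta>0$, finitely many balls of radius $\delta$ and positive mass cover a set of mass at least $1-\delta$. By ergodicity, each of them eventually contains more than $k_n$ observations. Hence $\omega_x(h_{k_n}(x))\to0$ in probability, both for $x=X^\circ$ and for $x=X_{n+1}$.

By (2), for each rational interval $A$ of positive probability and each integer $m$, the event $E_n(x,A)\cap\{\omega_x(h_{k_n})\le1/m\}$ occurs infinitely often, almost surely. A minimizer in (1) lies between the smallest and largest responses of positive weight. On this event, therefore, $\hat\theta_{x,k}-r(x)$ is within $1/m$ of $A$ for all $k\le k_n$. Apply Fubini's theorem in the case of $X^\circ$, then let $A$ shrink to $v$ and $m\to\infty$. ∎

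**Proof of Lemma 1**

We first show that finite designs are dense. Let $\mathcal G_0^j$ be generated by the variables in $\mathcal G_0$ that come from $\epsilon,\xi^1,\dots,\xi^j$. These σ-fields increase to $\mathcal G_0$. Given a design $X$ and $\eta>0$, we can thus find $j$ and a $\mathcal G_0^j$-measurable $W$ with $\mathbb E\min\{1,d(X_0,W)\}\le\eta$. Use $\xi_0^{j+1}$ to draw $X_0'$ from the conditional law of $X_0$ given $\mathcal G_0^j$. Then $(X_0',W)$ and $(X_0,W)$ have the same law. So $X'$ is a finite design and $\Delta(X,X')\le2\eta$.

Fatou's lemma, applied along almost surely convergent subsequences, shows that $\mathbb P(V_n)$ is lower semicontinuous in the design. Hence the set of designs with $\mathbb P(V_n)>c-1/N$ for some $n\ge N$ is open. It is dense by hypothesis. Intersect these sets over $N$. ∎

**Proof of Lemma 2**

Each power of two in the formula exceeds the sum of the later ones. So $1\le S(j)<2^T$, and for $i<j$ the difference $S(j)-S(i)$ is nonzero with the sign of $b_i$. All claims follow. ∎

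**Proof of Lemma 3**

Draw the $Z_C\sim\mu(\cdot\mid C)$ independently. They are distinct, so we can choose $\delta_1$ such that the first requirement in (ii) fails with probability at most $\gamma/(L+1)$.

Suppose that $\delta_j$ has been chosen. Take a countable Borel partition $\Pi_j$ into sets of diameter at most $\delta_j$, refining the cells and the earlier partitions. Let $\Pi_j(z)$ be the member containing $z$. Using fresh randomness, draw $Z_{C,j}$ from $\mu(\cdot\mid\Pi_j(Z_C))$. Its law is $\mu(\cdot\mid C)$, and (i) holds because the partitions are nested.

Let $\mathcal A_j$ be generated by $Z_{C,0},\dots,Z_{C,j-1}$ and $\Pi_j(Z_C)$. The earlier points depend on $Z_C$ only through $\Pi_j(Z_C)$. Therefore, given $\mathcal A_j$, the points $Z_C$ and $Z_{C,j}$ are i.i.d., with a law absolutely continuous with respect to $\mu$.

By (A1), almost surely all spheres centered at $Z_{C,i}$ are $\mu$-null. So for $i<j$, the variable $g^C_{i,j}$ is nonzero, and its sign is fair given $\mathcal A_j$. Also $g^C_{j,j}\ne0$, since (A1) excludes atoms. We can thus choose $\delta_{j+1}<\delta_j$ such that $\min_{C,i}|g^C_{i,j}|\le2\delta_{j+1}$ has probability at most $\gamma/(L+1)$. This completes the construction and proves (ii).

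For (iii), let $\sigma_j$ be the sign of $g^C_{i,j}$, and take $i<l<j$. In the definition of $\sigma_l$, replace $Z_C$ by a fixed representative of $\Pi_j(Z_C)$. The resulting sign is $\mathcal A_j$-measurable, hence orthogonal to $\sigma_j$. It equals $\sigma_l$ on the event in (ii), because $\delta_j\le\delta_{l+1}$. Hence $|\mathbb E\sigma_l\sigma_j|\le2\gamma$.

The average of the $\sigma_j$ over $I$ therefore has second moment at most $1/|I|+2\gamma$. It exceeds $1/2$ on the event in (iii), and Markov's inequality concludes. ∎

### 2.1 Estimation at a given point

One might hope to be saved by a mixing condition, or by a better rule for choosing $k$ and the weights. Write $Y_{(1)},\dots,Y_{(n)}$ for the responses in order of increasing distance from $x$.

**Theorem 2:** *Let $\phi_x$ be continuous, zero at $0$ and positive on $(0,\infty)$.*

*(a) Let $a>0$, and suppose that $\liminf_n k_n\,n^{-1/(1+a)}=0$. For any error law, there is a design such that $(X_t,\epsilon_t)$ is β-mixing with $\beta(j)\le2j^{-a}$, and $\limsup_n\mathbb P(E_n(x,A))=1$ for every open $A$ of positive probability.*

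*(b) No sequence of functions $g_n$ satisfies $g_n(Y_{(1)},\dots,Y_{(n)})\to r(x)$ in probability for every stationary ergodic process with the following properties: $X_t\sim\mu$; $Y_t\in\{-1,1\}$; the distances $d(x,X_t)$ are almost surely distinct; and*
$$\mathbb E[Y_t\mid X_t,\ (X_s,Y_s)_{s<t}]=r(X_t)$$
*for a function $r$ that is constant near $x$.*

Part (a) gives (3) at $x$, as before. Part (b) covers all rank weights and all choices of $k\in\{1,\dots,n\}$ made from the ranked responses.

**Proof of Theorem 2**

The variable $U(X)=\phi_x(d(x,X))$ is uniform under $\mu$. To build a covariate with law $\mu$, it is enough to specify a uniform $U_t$ and then draw $X_t$ from the conditional law of $X\sim\mu$ given $U(X)=U_t$. Strictly smaller values of $U_t$ give strictly closer points.

(a) List the rational open intervals of positive probability as $A_1,A_2,\dots$, each appearing infinitely often. Put $n_0=1$. By hypothesis, we can choose increasing $n_m$ such that

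$$T_m=\left\lceil\frac{mk_{n_m}}{\mathbb P(\epsilon_0\in A_m)}\right\rceil\quad\text{and}\quad\lambda_m=\frac m{n_m}\qquad\text{satisfy}\qquad\lambda_mT_m^{1+a}\le\frac{2^{-m}}{n_{m-1}}.\tag{6}$$

Independently for each time $s$ and each $m$, place a mark of type $m$ at $s$ with probability $\lambda_m$. The mark covers the times $s,\dots,s+T_m-1$. It carries an independent uniform variable $V$, and the search of Lemma 2 for $A_m$ on the errors that it covers.

Since $\sum_m\lambda_mT_m<\infty$, each time is covered by finitely many marks. Assign it to the latest covering mark of the highest type, or give it type $0$ if it is uncovered. Let $\pi_m$ be the probability that a given time has type $m$. Divide $[0,1]$, from right to left, into intervals $I_0,I_1,\dots$ of lengths $\pi_0,\pi_1,\dots$.

For $t$ of type $0$, draw $U_t$ uniformly in $I_0$. If $t$ is assigned to a mark of type $m$ at $s$, place $U_t$ in $I_m$ at the relative position

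$$V+m^{-4}\,2^{-T_m}S(t-s+1)\pmod1.$$

Then $U_t$ is uniform and $\mathcal G_t$-measurable, so it defines a design.

Replace all underlying variables at times $\le0$ by independent copies. The process from time $j\ge1$ onward is unchanged unless, in one of the two versions, a mark at a time $\le0$ covers $j$. Hence, by (6),

$$\beta(j)\le2\sum_{m:\,T_m>j}\lambda_mT_m\le2j^{-a}.$$

As $m\to\infty$, each of the following holds with probability tending to one.

* No mark of type above $m$ covers a time in $[1,n_m]$. The failure probability is at most $2^{-m}$.
* The interval $[1,n_m]$ contains between $1$ and $2m$ marks of type $m$.
* These marks cover disjoint sets, and no mark of type $m$ covers $1$ or $n_m$. The failure probability is at most $(m+2)\lambda_mT_m$.
* Their variables $V$ are below $1-m^{-4}$ and more than $m^{-4}$ apart.

The $T_m$ nearest neighbors of $x$ then come from the mark with the smallest $V$, and those with errors in $A_m$ come first. The marks are independent of the errors, so the number of such errors is binomial with mean at least $mk_{n_m}$. Therefore $\mathbb P(E_{n_m}(x,A_m))\to1$.

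(b) Suppose that such $g_n$ exist. Let the $Y_t=\epsilon_t$ be fair signs, so that $r=0$ for every design. Let $V_n$ be the open event that the $n$ distances are distinct and $g_n>1/2$. We verify the hypothesis of Lemma 1 with $c=1$. A generic design then has almost surely distinct distances and $\limsup_n\mathbb P(g_n>1/2)=1$, which is a contradiction.

Start from a finite design, and take cells as in the proof of Theorem 1. Redraw each covariate independently from $\mu(\cdot\mid C_t)$. This moves the design by at most $2\eta$ and gives a finite design $X$ with distinct distances. Let $B'\subset B$ be balls centered at $x$, of masses $\eta/2$ and $\eta$.

Define an auxiliary process $X^*$, which is not a design. Put $X_t^*=X_t$ if $X_t\notin B$. Otherwise draw $X^*_t$ afresh, from $\mu(\cdot\mid B')$ if $\epsilon_t=1$ and from $\mu(\cdot\mid B\setminus B')$ if $\epsilon_t=-1$. The process $(X_t^*,Y_t)$ has all the properties in (b), with regression function $\mathbb 1_{B'}-\mathbb 1_{B\setminus B'}$. So $g_n\to1$ in probability on its ranked responses. These consist of the $+1$'s from visits to $B$, then the $-1$'s from visits to $B$, and then the responses outside $B$.

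Now use the stationary search (4) with $A=\{1\}$, and attach an independent uniform $V$ to each mark. Put $X_t'=X_t$ if $X_t\notin B$. Otherwise draw $X_t'$ with

$$U(X_t')=\eta\cdot\big((V+n^{-1}2^{-T}S_t)\bmod1\big),$$

where $V$ belongs to the last mark. This is a design, and $\Delta(X,X')\le\eta$. With probability tending to one, its first $n$ distances are distinct and its ranked responses equal those of $X^*$. Hence $\mathbb P(V_n)\to1$. ∎

### 2.2 Uniform consistency with an unknown scale

The failure disappears when the kernel passes smoothly through the kNN radius. For example, $K$ may equal $1$ on $[0,1]$ and decrease linearly to $0$ on $[1,1.01]$. Put $\ell(h)=\log(2+|\log h|)$. Constants in this subsection depend only on the quantities in (A2)–(A4).

**Theorem 3:** *Assume (A2)–(A4) and $K(1+)=K(1)>0$. The process need not be stationary. There are constants $C$ and $C_1\ge1$ such that, for all $x$, $n$ and $z\ge1$, the following holds with probability at least $1-Ce^{-z}$:*

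$$|\hat\theta_{x,k}-r(x)|\le\omega_x(Rh_k)+e_k,\qquad e_k=C_1\sqrt{\frac{z+\log(2k)+\ell(h_k)}k},$$

*simultaneously for all $\hat s\in[s_0,s_1]$ and all $k\le n$ with $h_k>0$ and $e_k\le u_0$.*

**Corollary:** *Suppose in addition that $(X_t)$ is stationary and ergodic with law $\mu$. Let $0<\phi_x(h)=O(|\log h|^{-c})$ and $\omega_x(h)=O(h^b)$ as $h\to0$, for some $b,c>0$. If $k_{1,n}/\log n\to\infty$ and $k_{2,n}/n\to0$, then almost surely $h_{k_{2,n}}\to0$ and*

$$\sup_{k_{1,n}\le k\le k_{2,n}}\ \sup_{\hat s\in[s_0,s_1]}|\hat\theta_{x,k}-r(x)|=O\big(h_{k_{2,n}}^b\big)+O\!\left(\sqrt{\frac{\log n}{k_{1,n}}}\right).$$

The stochastic term is the one stated for independent data in [Bachir, Almanjahie and Attouch (2020)]. The bias is expressed through the observed radius. The proof rests on the following lemma.

**Lemma 4:** *Let $K$ be as in Theorem 3. Let $D_t\ge0$ be $\mathcal H_t$-measurable. Let $W_t=Q_t-\mathbb E[Q_t\mid\mathcal H_t]$, where $Q_t$ is $\mathcal H_{t+1}$-measurable and $|Q_t|\le1$. Write $N_K(h)=\sum_{t\le n}K(D_t/h)$. For $z\ge1$, with probability at least $1-2e^{-z}$, all $h>0$ satisfy*

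$$\Big|\sum_{t\le n}K(D_t/h)W_t\Big|\le C\sqrt{(1+N_K(h))\,\big(z+\log(2+N_K(h))+\ell(h)\big)}.$$

**Proof of Theorem 3**

For $q\ge0$, put $u_q=2^{-q}u_0$. By (A3), there is a grid of at most $C2^q$ scales such that replacing any $s\in[s_0,s_1]$ by the nearest grid point $s'$ changes $\psi(\cdot/s)$ by at most $\kappa u_q/2$.

Apply Lemma 4 with $D_t=d(x,X_t)$, with $Q_t=\psi((\epsilon_t\mp u_q)/s')$, and with $z+q$ in place of $z$. Summed over both signs, all $q$ and all grid points, the failure probabilities are at most $Ce^{-z}$.

Work outside this exceptional event. Given $k$, choose $q$ with $e_k/2<u_q\le e_k$. Since $e_k\ge k^{-1/2}$, we have $q\le C\log(2k)$. Put $K_t=K(D_t/h_k)$ and $\theta=r(x)+\omega_x(Rh_k)+u_q$. Then $Y_t-\theta\le\epsilon_t-u_q$ whenever $K_t>0$, and $\sum_tK_t\ge K(1)k$. The monotonicity of $\psi$, (A4) and Lemma 4 give

$$\frac{\sum_tK_t\,\psi((Y_t-\theta)/\hat s)}{\sum_tK_t}\le-\frac{\kappa u_q}2+C\sqrt{\frac{z+\log(2k)+\ell(h_k)}k}.$$

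Here $C$ does not depend on $C_1$, so the right side is negative when $C_1$ is large. The convex criterion in (1) then has a positive subgradient at $\theta$, and hence $\hat\theta_{x,k}\le\theta$. The lower bound is symmetric. ∎

**Proof of the Corollary**

The ergodic theorem gives $h_{k_{2,n}}\to0$. By a union bound, $\mathbb P(h_1\le\exp(-n^{3/c}))=O(n^{-2})$. So, almost surely, $\ell(h_k)=O(\log n)$ uniformly in $k\le k_{2,n}$. Take $z=2\log n$ in Theorem 3 and apply the Borel–Cantelli lemma. ∎

**Proof of Lemma 4**

Put $N(w)=\#\{t\le n:D_t\le w\}$ and $M(w)=\sum_{t\le n}W_t\mathbb 1_{\{D_t\le w\}}$. For $m\ge1$ and $j\in\mathbb Z$, let $w_{m,j}=\exp(j/m^3)$.

Sum $W_t$ over the first $m$ times $t\le n$ with $D_t\le w_{m,j}$, or over all such times if there are fewer. This selection is predictable. By the Azuma–Hoeffding inequality, the sum exceeds $\sqrt{2my}$ in absolute value with probability at most $2e^{-y}$. Take

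$$y=z+2\log(m+1)+2\log(2+|j|).$$

With probability at least $1-2e^{-z}$, none of these bounds is violated.

Let $D_{(m)}$ be the $m$-th smallest of the $D_t$. Suppose that $N(w)=m\ge1$ and $w\ge e^{1/m^3}D_{(m)}$. For $j=\lfloor m^3\log w\rfloor$ we have $D_{(m)}\le w_{m,j}\le w$. So $w$ and $w_{m,j}$ select the same observations, and

$$|M(w)|\le C\sqrt{N(w)\,\big(z+\log(2+N(w))+\ell(w)\big)}.\tag{7}$$

This is trivially true when $N(w)=0$. The remaining radii with $N(w)=m$ lie in an interval of logarithmic length $m^{-3}$, and there $|M(w)|\le2m$.

Since $K$ is Lipschitz, $\nu(dv)=-K'(v)\,dv$ is a probability on $(0,R)$ with bounded density. In particular $\nu(dv)\le C\,dv/v$. Moreover,

$$\sum_tK(D_t/h)W_t=\int M(vh)\,\nu(dv),\qquad N_K(h)=\int N(vh)\,\nu(dv).$$

The radii not covered by (7) contribute at most $C\sum_mm^{-2}$ to the first integral. By the Cauchy–Schwarz inequality, the others contribute at most

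$$C\sqrt{N_K(h)}\,\Big(\int\big(z+\log(2+N(vh))+\ell(vh)\big)\,\nu(dv)\Big)^{1/2}.$$

Apply Jensen's inequality to the middle term. For the last term, use $\ell(vh)\le\ell(v)+\ell(h)$ and $\int\ell\,d\nu<\infty$. ∎

### 2.3 A necessary and sufficient condition

The next result shows that neither the kernel condition nor the term $\ell(h_k)$ can be removed from Theorem 3.

**Theorem 4:** *Let $\mu$ be uniform on $[0,1]^p$, with the Euclidean distance. Let the errors be standard Gaussian, and let $\hat s=1$. Assume (A2) and $k_n/n\to0$, and let $\psi$ be odd, bounded and strictly increasing. Then*
$$\hat\theta_{X^\circ,k_n}-r(X^\circ)\to0\quad\text{in probability}$$
*for every design and every continuous $r$ if and only if*

$$K(1+)=K(1)>0\qquad\text{and}\qquad k_n/\log\log n\to\infty.\tag{8}$$

*If (8) fails, the estimator is inconsistent for $r=0$ and a generic design.*

For independent data, the threshold $\log\log n$ is known from almost sure convergence [Devroye (1982)]. Here it is already needed for convergence in probability.

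**Proof of Theorem 4**

*Sufficiency.* Normalize $|\psi|\le1$. The function $u\mapsto\mathbb E\psi(\epsilon_0+u)$ vanishes at $0$, where its derivative is $\mathbb E[\epsilon_0\psi(\epsilon_0)]>0$. So (A3) and (A4) hold with $s_0=s_1=1$ and $\mathcal H_t=\mathcal G_t$. For every $x$, we have $h_{k_n}\to0$ almost surely and $\mathbb P(h_1\le n^{-2})\le2/n$. Thus $\ell(h_{k_n})=O(\log\log n)$ with probability tending to one. Apply Theorem 3 with $z=\sqrt{k_n}$, and integrate over $x$.

*Necessity.* Take $r=0$ and write $k=k_n$. If $K(1+)=0$, apply (2) with $A=(1,2)$. From now on assume $K(1+)>0$.

For a constant $v>0$ chosen below, let $V_n$ be the event that, at the point $X^\circ$,

$$h_k>0\qquad\text{and}\qquad\sum_tK\big(d(X^\circ,X_t)/h_k\big)\,\psi(\epsilon_t-v)>0.$$

If $K$ jumps at $1$, we also require that exactly one observation is at distance $h_k$. The event $V_n$ is open, and it implies $\hat\theta_{X^\circ,k}\ge v$. By Lemma 1, it suffices to make $\mathbb P(V_n)$ exceed a fixed positive constant, for arbitrarily large $n$ and arbitrarily near any finite design.

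*Step 1: reduction to a finite experiment.* A *strategy* places at most $B_n$ points on the unit torus, one after another. Each point receives a fresh standard Gaussian error, and each location may depend on the earlier errors. The strategy *succeeds at $y$* if its points satisfy the conditions defining $V_n$ at $y$, with $Rh_k(y)<1/8$ and with $y$ farther than $Rh_k(y)$ from the origin.

Suppose that, for infinitely many $n$, some strategy with $B_n=o(n)$ succeeds at an independent uniform $y$ with probability at least $c_0>0$. We embed it in a design.

Take a finite design $X$, and divide $[0,1]^p$ into equal cubes of diameter at most $\eta$. Mark each time independently with probability $1/n$, and attach to each mark an independent uniform point $U$ of the torus. After every mark, each cube starts its own run of the strategy, making one move at each visit of $X_t$ to that cube. Once the run ends, its location stays at the origin.

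If the current location is $w$, put $X_t'$ in the cube of $X_t$, at the relative position $U+w\pmod1$. The variable $U$ is independent of the cube and of $w$. So $X'$ is a design, and $\Delta(X,X')\le\eta$.

With probability tending to $e^{-2}/2$, there is exactly one mark in $(-n,n]$, and it lies in $[1,n/2]$. By ergodicity, with probability tending to one, every cube is visited at least $B_n$ times in each of $(-n,0]$ and $(n/2,n]$. On these events, the sample in each cube consists of one complete run translated by $U$, and possibly further points at $U$ and at the previous translation $U'$.

Whether a cube is visited at time $t$ is decided before $\epsilon_t$ is drawn. The errors of a run are therefore i.i.d. standard Gaussian, independently of the marks, the translations and $X^\circ$.

Let $\tilde x$ be the relative position of $X^\circ$ in its cube. With probability at least $(3/4)^{p+1}$, it is farther than $1/8$ from the boundary and from $U'$. The point $y=\tilde x-U$ is uniform and independent of $(X^\circ,U')$. If, in addition, the run in this cube succeeds at $y$, then $V_n$ holds. Hence

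$$\mathbb P(V_n)\ge\tfrac12e^{-2}(3/4)^{p+1}c_0-o(1),$$

and the constant does not depend on $X$ or $\eta$. It remains to find the strategies.

*Step 2: the case $K(1)>K(1+)>0$.* Let $o=(1/2,\dots,1/2)$. Run the search of Lemma 2 with $T=2k$ and $A=(0,\infty)$, and place the $j$-th point at $o+(\delta S(j),0,\dots,0)$.

Consider $y$ with $|y-o|<1/(10R)$ and $y_1<1/2$. For small $\delta$, the distances from $y$ increase strictly with $S(j)$. As $\delta\to0$, their ratios tend to one, so the sum defining $V_n$ tends to

$$K(1+)\sum_{j\le2k}\psi(\epsilon_j-v)+\big(K(1)-K(1+)\big)\sum_{j\in I}\psi(\epsilon_j-v),\tag{9}$$

where $I$ indexes the $k$ smallest values of $S$. By Lemma 2, $I$ differs from $\{j:\epsilon_j>0\}$ in $|\#\{j:\epsilon_j>0\}-k|$ elements. So, as $k\to\infty$, expression (9) divided by $2k$ converges in probability to

$$K(1+)\,\mathbb E\psi(\epsilon_0-v)+\big(K(1)-K(1+)\big)\,\mathbb E\big[\psi(\epsilon_0-v)\mathbb 1_{\{\epsilon_0>0\}}\big].$$

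This is continuous in $v$ and positive at $v=0$. Fix $v>0$ at which it is positive. For each fixed $k$, (9) is also positive when all errors exceed $v$. The probability that (9) is positive is thus bounded below uniformly in $k$. Choosing $\delta$ small enough, depending on $k$, gives the required strategy with $B_n=2k$.

*Step 3: the case $K(1)=K(1+)>0$, with $k_n\le C_0\log\log n$ infinitely often.* Take $v^2=1/(2C_0)$, and work along those $n$. The strategy is a spatial form of optional stopping.

To *examine* a dyadic cube, put $k$ points at its center, and accept the cube if their errors satisfy $\sum_j\psi(\epsilon_j-v)>0$. Start with the unit cube. Examine the $2^p$ children of each rejected cube, using $G=\lfloor(\log_2n)/(2p)\rfloor$ generations in all. This takes at most $B_n=k\sqrt n=o(n)$ points.

Let $\pi$ be the acceptance probability. If the errors had law $N(v,1)$, this probability would be $1/2$, since $\psi$ is odd and strictly increasing. The likelihood ratio has second moment $e^{kv^2}$, so the Cauchy–Schwarz inequality gives

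$$\pi\ge\tfrac14e^{-kv^2}\ge\tfrac14(\log n)^{-1/2}.$$

A uniform $y$ therefore lies in an accepted cube with probability $1-(1-\pi)^G\to1$. The interior of that cube contains no sample point other than its center, and does not contain the origin. Indeed, the centers of its ancestors lie on boundaries of dyadic cubes of later generations.

If the cube has side $l$, the strategy succeeds at every $y$ whose distance from the center lies in $(0,l/(10R))$. At such a point, the $k$ central observations have weight $K(1)$ and all others have weight zero. These $y$ fill a fixed positive fraction of the cube. This gives $c_0$ and completes the proof. ∎

## 3 Conclusion

The kNN radius depends on the whole sample. When errors influence later covariates, the future can thus decide which past errors enter the estimate. Under (A1), this destroys the consistency of the usual kNN M-estimator for a generic causal ergodic design, and neither a robust loss nor a data-driven $k\le k_n$ restores it. For the usual kernels, the UINN theorem therefore does not extend to ergodic data on the basis of martingale errors alone. For Lipschitz kernels that are positive at the kNN radius, it extends in the form of Theorem 3, with an unknown scale.

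Our counterexamples use very small differences between distances, and genericity in the sense of Baire says nothing about how often they occur in applications. They do not contradict results that also assume regularity of the conditional small ball probabilities. They show that some assumption of this kind is needed for the usual kernels, while a slight change of kernel removes the need.

The exact condition of Theorem 4 is proved only for the uniform law on a cube. Its analogue for infinite-dimensional laws, such as Wiener measure, remains open.
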